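# Worst-Case Asymptotic Coverage of Belief Net Error-Bars for Events, Utilities and Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A belief net whose parameters are learned from data gives uncertain responses. Van Allen, Greiner and Hooper attach error-bars $\hat q\pm z\tilde\sigma$ to a response $\Pr\{H=h\mid E=e\}$, where $\tilde\sigma$ comes from the delta method and $z$ is a normal quantile. This paper determines how far these error-bars extend to probabilities of arbitrary events, expected utilities and treatment effects. We assume a correct structure, complete data and fixed positive true parameters, and we let the sample size grow.

The gradient of such a query can vanish. We construct nets in which a nominal 99% one-sided bound is wrong for more than 16% of large training samples. We also prove that nothing much worse can happen: the limiting one-sided error probability is at most $1/(\sqrt{2\pi}\,z)$, whatever the size of the net and however many derivatives vanish. For $\delta\le 1/2$, the smallest multiplier that always limits this error to $\delta$ is $1/(\sqrt{2\pi}\,\delta)$, up to an additive term of at most $\delta$. Finally, no universal multiplier guarantees posterior credibility, or coverage that is uniform in the true parameters.

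## 1 Introduction

A belief net is commonly built by fixing a graph and estimating its conditional probability tables (CPtables) from a training sample. Van Allen, Greiner and Hooper [VGH01] showed that the response to a query $\Pr\{H=h\mid E=e\}$ is asymptotically normal, and that its approximate standard deviation $\tilde\sigma$ costs about as much to compute as the response. Their first application is to decisions: act when the error-bars put the response on one side of a threshold with 99% certainty.

Decisions often depend on slightly more general quantities, such as the probability that a count lies in a given range, an expected utility, or the difference

$$\Pr\{\text{Recover}\mid\text{Treated}\}-\Pr\{\text{Recover}\mid\text{Untreated}\}$$

for a randomized treatment. The formula for $\tilde\sigma$ applies to all of these. Its justification may not, because these queries can have zero gradient at the true parameters. Such parameters form a null set, but this set contains natural "no effect" hypotheses.

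This paper asks how large $z$ must be for the error-bars to remain valid. We measure validity by the limiting probability, over training samples from a fixed net, that the error-bars miss the true value. The general theory of singular Wald tests [DRZ13, DX16] supplies a multiplier that grows like the square root of the number of parameters. For arbitrary polynomials this growth is unavoidable. We find a different answer for belief nets with complete data, a correct structure and positive CPtables.

1. **A bound for every net.** The limiting probability of missing on a specified side is at most $1/(\sqrt{2\pi}\,z)$. For $z\ge1$, the limiting probability of missing on either side is at most $0.65/z$ (Theorem 1).
2. **A matching lower bound.** The constant $1/\sqrt{2\pi}$ cannot be reduced, even for the difference of two queries of the kind studied in [VGH01]. A one-sided 99% guarantee requires $z\approx39.9$ rather than $2.33$ (Theorem 2).
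3. **Limits of the guarantee.** No multiplier gives the error-bars a guaranteed posterior probability, or makes their coverage uniform in the true parameters. Both failures occur on binary chains (Theorem 3).

The upper bound comes from an inequality of independent interest. If $Z$ is a standard Gaussian vector and $g$ is a nonconstant homogeneous multilinear polynomial, then

$$\Pr\{g(Z)>z\,|\nabla g(Z)|\}\le\frac1{\sqrt{2\pi}\,z}\qquad(z>0).$$

The constant is optimal, and depends on neither the dimension nor the degree.

Section 2 fixes the model. Section 3 proves the upper bounds, and Section 4 gives the constructions. Section 5 compares the results with earlier work.

## 2 Belief nets, queries and error-bars

A belief net has finite-valued variables $X=\langle X_v\rangle$, each with at least two values, indexed by the nodes of a directed acyclic graph. Write $F_v$ for the parents of $X_v$, and $\theta_{v,x|f}=\Pr\{X_v=x\mid F_v=f\}$ for the true CPtable entries. We assume that all entries are positive. Dropping one entry from each CPtable row identifies the parameter space with an open subset of $\mathbb R^k$.

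The training sample consists of $m$ independent complete cases. The rows have fixed, independent Dirichlet priors, and hence independent Dirichlet posteriors. Let $\Theta$ be a draw from the posterior, and let $\mu$ and $C$ be the posterior mean and covariance matrix. The central limit theorem and the asymptotic normality of Dirichlet distributions give the standard limits

$$\sqrt m\,(\mu-\theta,\ \Theta-\mu)\Rightarrow(\Sigma^{1/2}Z,\ \Sigma^{1/2}Z'),\qquad mC\to\Sigma\ \text{ in probability}.\tag{1}$$

Here $Z$ and $Z'$ are independent standard Gaussian vectors. The matrix $\Sigma$ is positive definite and block diagonal. Its block for row $(v,f)$ has entries

$$\theta_{v,x|f}\,(\mathbf 1\{x=y\}-\theta_{v,y|f})\,/\Pr\{F_v=f\}.$$

The other entries vanish because the variables $\mathbf 1\{F_v=f\}(\mathbf 1\{X_v=x\}-\theta_{v,x|f})$ are uncorrelated across rows. Two rows of one node involve disjoint events. For different nodes, the variable of the later node has mean zero given all earlier nodes in a topological order.

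A **query** is a nonconstant function $q=N/D$ of the parameters, where $N$ and $D$ are polynomials that are affine in each CPtable separately, and $D>0$. The joint distribution is a product of one entry from each CPtable. The definition therefore covers the following, whenever they are nonconstant:

- the *ordinary* queries $\Pr\{H=h\mid E=e\}$ of [VGH01], where $H$ and $E$ are disjoint sets of variables;
- conditional probabilities of arbitrary events, and conditional expected utilities $\mathbb E\{w(X)\mid X\in A\}$;
- *treatment effects* $\Pr\{H=h\mid E=e\}-\Pr\{H=h\mid E=e'\}$, where $E$ consists of root variables.

Following [VGH01], the error-bars are $\hat q\pm z\tilde\sigma$, where

$$\hat q=q(\mu),\qquad \tilde\sigma^2=\nabla q(\mu)^{\mathsf T}C\,\nabla q(\mu).$$

An **instance** consists of a graph, true parameters $\theta$, a prior and a query. Its one-sided and two-sided error probabilities are

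$$\Delta_1(z)=\lim_{m\to\infty}\Pr\{\hat q-q(\theta)>z\tilde\sigma\},\qquad
\Delta_2(z)=\lim_{m\to\infty}\Pr\{|\hat q-q(\theta)|>z\tilde\sigma\}.$$

The probabilities are over the training sample, and Lemma 1 shows that the limits exist. Since $-q$ is a query whenever $q$ is, bounds on $\Delta_1$ apply to both sides.

## 3 Worst-Case Coverage of Query Responses

For a polynomial $g$ of degree $d\ge1$, put

$$T_g=\frac{g(Z)}{|\nabla g(Z)|},\qquad Lg=\sum_i\partial_i^2g-x\cdot\nabla g.$$

The variable $T_g$ is defined almost surely. It has no atoms, because $g^2-t^2|\nabla g|^2$ has degree $2d$ and so is a nonzero polynomial for every $t$.

The first lemma is the usual singular delta method [DRZ13, DX16], together with the extra property that a belief net supplies.

**Lemma 1** *For each instance there is a homogeneous polynomial $g$ of some degree $d\ge1$ such that $Lg=-dg$ and*

$$\Delta_1(z)=\Pr\{T_g>z\},\qquad \Delta_2(z)=\Pr\{|T_g|>z\}.$$

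**Proof.** Evaluate $(N-q(\theta)D)/D(\theta)$ at $\theta+\Sigma^{1/2}x$. The result is a nonzero polynomial in $x$ with no constant term. Let $g$ be its nonzero homogeneous part of lowest degree $d$.

Each coordinate $x_i$ changes only one CPtable row, so $g$ is affine in $x_i$. Thus $\partial_i^2g=0$. Euler's identity gives $x\cdot\nabla g=dg$, and hence $Lg=-dg$.

Set $\bar q(x)=q(\theta+\Sigma^{1/2}x)$. As $x\to0$,

$$\bar q(x)-q(\theta)=g(x)+O(|x|^{d+1}),\qquad \nabla\bar q(x)=\nabla g(x)+O(|x|^d).$$

Substituting $x=\Sigma^{-1/2}(\mu-\theta)$ and using Equation 1 gives

$$m^{d/2}\big(\hat q-q(\theta),\ \tilde\sigma\big)\Rightarrow\big(g(Z),\ |\nabla g(Z)|\big).$$

The probabilities converge because $T_g$ has no atoms. □

We call $g$ the *leading form* of the instance, and $d$ its *order*.

We will bound the tail of $T_g$ by treating one expectation in two ways. Counting zeros along a random ellipse bounds it by a multiple of $d$. Integration by parts, using $Lg=-dg$, produces a second factor $d$ that cancels the first. The counting step adapts Kane's argument for Gaussian surface area [Kan11].

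**Lemma 2** *Let $P$ be a polynomial of degree at most $d$ whose gradient never vanishes. Let $\chi$ be a smooth function with values in $[0,1]$ and $\mathbb E|\nabla\chi(Z)|<\infty$. Then*

$$\mathbb E\left\{\nabla\chi(Z)\cdot\frac{\nabla P(Z)}{|\nabla P(Z)|}\right\}\le\frac d{\sqrt{2\pi}}.$$

**Proof.** Call the left side $I$, and let $Y$ be an independent copy of $Z$. For fixed vectors $a$ and $b\ne0$,

$$\mathbb E\{(a\cdot Y)\operatorname{sgn}(b\cdot Y)\}=\sqrt{2/\pi}\;a\cdot b/|b|.$$

Put $Z_t=Z\cos t+Y\sin t$. For every $t$, the pair $(Z_t,\frac{d}{dt}Z_t)$ is distributed as $(Z,Y)$. Averaging over $t$ gives

$$\sqrt{2/\pi}\;I=\frac1{2\pi}\,\mathbb E\int_0^{2\pi}\Big(\frac{d}{dt}\chi(Z_t)\Big)\operatorname{sgn}\Big(\frac{d}{dt}P(Z_t)\Big)\,dt.$$

For fixed $Z$ and $Y$, the derivative $\frac{d}{dt}P(Z_t)$ is a trigonometric polynomial of degree at most $d$. If it is identically zero, the integral is zero. Otherwise its zeros divide the circle into at most $2d$ arcs, on each of which its sign is constant. Each arc contributes a difference of two values of $\chi$, which is at most 1. Therefore $\sqrt{2/\pi}\,I\le d/\pi$. □

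**Lemma 3** *Let $g$ be a polynomial of degree $d\ge1$ with $Lg=-dg$. Let $\lambda$ be a compactly supported signed measure on $\mathbb R$, consisting of a bounded density and finitely many atoms at nonzero points. Suppose that $\Lambda(t)=\lambda((-\infty,t])$ lies in $[0,1]$ for all $t$. Define the oriented integral $\psi(t)=\int_0^t s\,\lambda(ds)$. Then*

$$\mathbb E\left\{\psi(T_g)\Big(1+\frac1{d\,T_g^2}\Big)\right\}\le\frac1{\sqrt{2\pi}}.\tag{2}$$

**Proof.** First suppose that $\Lambda$ is smooth. Then

$$\psi'(t)=t\Lambda'(t),\qquad \psi(t)=t^2r(t),\qquad\text{where } r(t)=\int_0^1s\Lambda'(st)\,ds.$$

The functions $\psi$, $r$ and $r'$ are bounded. For $\varepsilon>0$ define

$$G=\sqrt{|\nabla g|^2+\varepsilon^2},\qquad S=g/G,\qquad \nu=\nabla g/G,\qquad V=S\,r(S)\,\nu.$$

The vector field $V$ is smooth, and it and its first derivatives grow at most polynomially. Gaussian integration by parts therefore gives $\mathbb E\{\operatorname{div}V(Z)-Z\cdot V(Z)\}=0$.

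Outside the null set $\{g=0\}$ we have $V=\psi(S)\nabla g/g$, so

$$\begin{aligned}
\operatorname{div}V-x\cdot V
&=\psi'(S)\,\frac{\nabla S\cdot\nabla g}{g}+\psi(S)\left(\frac{Lg}{g}-\frac{|\nabla g|^2}{g^2}\right)\\
&=\Lambda'(S)\,\nabla S\cdot\nu-d\,\psi(S)-r(S)|\nu|^2 .
\end{aligned}$$

Taking expectations,

$$\mathbb E\{d\,\psi(S)+r(S)|\nu|^2\}=\mathbb E\{\nabla(\Lambda\circ S)\cdot\nu\}.\tag{3}$$

Apply Lemma 2 in one more dimension, with $P(x,x_0)=g(x)+\varepsilon x_0$ and $\chi(x,x_0)=\Lambda(S(x))$. Since $|\nabla P|=G$, the right side of Equation 3 is at most $d/\sqrt{2\pi}$. As $\varepsilon\to0$, we have $S\to T_g$ and $|\nu|\to1$ almost surely. Bounded convergence and division by $d$ give Equation 2.

For general $\lambda$, convolve it with a smooth probability density supported in $[-\eta,\eta]$. This preserves $0\le\Lambda\le1$. As $\eta\to0$, the resulting functions $\psi_\eta$ converge to $\psi$ except possibly at the atoms. For small $\eta$, the convolved measures have uniformly bounded supports and total variations, and uniformly bounded densities near zero. Thus $\psi_\eta(t)$ and $\psi_\eta(t)/t^2$ are uniformly bounded. Since $T_g$ has no atoms, bounded convergence applies again. □

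**Theorem 1** *Let $g$ be a polynomial of degree $d\ge1$, in any number of variables, with $Lg=-dg$. Then*

$$\Pr\{T_g>z\}\le\frac1{\sqrt{2\pi}\,z}\quad(z>0),\qquad \Pr\{|T_g|>z\}\le\frac{0.65}{z}\quad(z\ge1).$$

*In particular, every instance satisfies $\Delta_1(z)\le1/(\sqrt{2\pi}\,z)$ for $z>0$, and $\Delta_2(z)\le0.65/z$ for $z\ge1$.*

**Proof.** For the first bound, let $\lambda$ be a unit mass at $z$. Then $\psi(t)=z$ for $t>z$ and $\psi(t)=0$ for $t<z$. Equation 2 gives $z\Pr\{T_g>z\}\le1/\sqrt{2\pi}$.

For the second bound, let $z\ge1$. If $d=1$, then $T_g$ is standard normal, and its two-sided tail is at most $\sqrt{2/\pi}\,e^{-z^2/2}/z<0.49/z$.

If $d\ge2$, let $\lambda$ consist of unit masses at $-z$ and $z$, minus the probability density

$$\frac{2Kd}{(1+d\,t^2)^2}\qquad(-z<t<z).$$

With $y=z\sqrt d\ge\sqrt2$, the normalizing constant satisfies

$$\frac1K=2\sqrt d\int_{-y}^{y}\frac{du}{(1+u^2)^2}\ \ge\ 2\sqrt2\Big(\arctan\sqrt2+\frac{\sqrt2}{3}\Big)>4 .$$

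The function $\Lambda$ jumps from 0 to 1, decreases to 0, and jumps back to 1, so Lemma 3 applies. Direct integration gives

$$\psi(t)=-K\frac{d\,t^2}{1+d\,t^2}\quad(|t|<z),\qquad \psi(t)=z-K\frac{y^2}{1+y^2}\quad(|t|>z).$$

Hence $\psi(t)\big(1+1/(d\,t^2)\big)$ equals $-K$ for $|t|<z$, and is at least $z-K$ for $|t|>z$. Equation 2 now gives

$$z\Pr\{|T_g|>z\}\le\frac1{\sqrt{2\pi}}+K<0.65.\tag{4}$$

The statements about instances follow from Lemma 1. □

**Ordinary Queries:** An ordinary query always has order 1, so the normal multiplier is asymptotically correct for it. To see this, choose a variable $X_v$ in $H$. In every row of its CPtable, multiply the entry for $h_v$ by $1+t$, and shrink the other entries proportionally. Both $\Pr\{H=h,E=e\}$ and $\Pr\{X_v=h_v,E=e\}$ are multiplied by $1+t$, while $\Pr\{X_v\ne h_v,E=e\}$ decreases. Thus

$$\frac{d}{dt}\log q\,\Big|_{t=0}\ \ge\ 1-\Pr\{X_v=h_v\mid E=e\}>0 .$$

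The examples below therefore do not conflict with the theorem of [VGH01]. They show that its conclusion does not survive subtracting one response from another.

## 4 Lower Bounds

Let $\Phi$ be the standard normal distribution function, and put

$$\ell(z)=2\Phi\big(\sqrt{1+z^2}-z\big)-1 .$$

Note that $z\,\ell(z)\to1/\sqrt{2\pi}$ as $z\to\infty$. Define the optimal one-sided multiplier by

$$z^*(\delta)=\inf\{z>0:\ \Delta_1(z)\le\delta\text{ for every instance}\}.$$

**Theorem 2** *For every $z>0$, the supremum of $\Delta_1(z)$ is at least $\ell(z)$ over each of the following families of instances:*

*(a) probabilities of events in binary nets with no arcs;*

*(b) treatment effects with true value zero, with one binary treatment and one binary outcome, in nets of induced tree width 3.*

*Consequently, for $0<\delta\le1/2$,*

$$\frac1{\sqrt{2\pi}\,\delta}-\delta\ \le\ z^*(\delta)\ \le\ \frac1{\sqrt{2\pi}\,\delta}.\tag{5}$$

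### 4.1 Results for Independent Coins

**Proof of Theorem 2(a) and Equation 5.** Let $n$ be even, and let $X_1,\dots,X_n$ be root variables with values $\pm1$, all fair under the true parameters. The query asks whether exactly half of the coins land heads:

$$q=\Pr\{X_1+\dots+X_n=0\}.$$

The coordinates in Lemma 1 can be taken to be the means $x_i=\mathbb E X_i$. Let $w$ be the indicator of the event, and let $\mathbb E_0$ denote expectation for fair coins. Then

$$q=\mathbb E_0\Big\{w(X)\prod_i(1+x_iX_i)\Big\}.$$

The linear terms vanish, since $w(-X)=w(X)$. By symmetry, the coefficients $\mathbb E_0\{wX_iX_j\}$ with $i\ne j$ are all equal. Expanding $\mathbb E_0\{w\cdot(\sum_iX_i)^2\}=0$ shows that their common value is $-q(\theta)/(n-1)$. Up to a positive factor, the leading form is therefore

$$g_n(x)=-\sum_{i<j}x_ix_j .$$

Write $R=|Z|$ and $W=n^{-1/2}\sum_iZ_i$. Then

$$g_n(Z)=\tfrac12(R^2-nW^2),\qquad |\nabla g_n(Z)|^2=R^2+n(n-2)W^2 .$$

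The variable $W$ is standard normal, and $R^2/n\to1$ in probability. Hence

$$T_{g_n}\Rightarrow\frac{1-W^2}{2|W|}\qquad(n\to\infty).\tag{6}$$

This limit exceeds $z$ exactly when $|W|<\sqrt{1+z^2}-z$. Thus $\Delta_1(z)\to\ell(z)$, which proves (a).

The upper bound in Equation 5 is Theorem 1. For the lower bound, define $a$ by $2\Phi(a)-1=\delta$, so that $a<0.7$. If $0<z<(1/a-a)/2$, then $\ell(z)>\delta$. Hence $z^*(\delta)\ge(1/a-a)/2$.

Integrating $e^{-u^2/2}\ge1-u^2/2$ gives $\delta\ge\sqrt{2/\pi}\,a(1-a^2/6)$. This implies $a\le1.4\delta$, and then

$$\frac1{2a}-\frac a2\ \ge\ \frac{1-a^2/6}{\sqrt{2\pi}\,\delta}-0.7\delta\ \ge\ \frac1{\sqrt{2\pi}\,\delta}-\delta.\qquad\square$$

### 4.2 Results for a Treatment Effect

We next obtain the same limit from two ordinary queries. Appending a node that computes the event of Section 4.1 would not work, because the error in its learned CPtable would contribute a linear term. We need a net in which no CPtable has a first-order effect.

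**Proof of Theorem 2(b).** Fix $n\ge2$ and $0<\rho<1$. The roots are a treatment $M_0$, coins $U_1,\dots,U_n$, and a selector $J$. The treatment and the coins are fair $\pm1$ variables. The selector is uniform on the $B=\binom n2$ two-element subsets of $\{1,\dots,n\}$.

For $i=1,\dots,n$, the $\pm1$ variable $M_i$ has parents $M_{i-1}$, $U_i$ and $J$. Its true CPtable is specified by

$$\mathbb E\{M_i\mid M_{i-1},U_i,J\}=\begin{cases}\rho\,M_{i-1}U_i&\text{if }i\in J,\\ \rho\,M_{i-1}&\text{if }i\notin J.\end{cases}$$

All entries are positive, and all are learned. The cliques $\{M_{i-1},U_i,J,M_i\}$ form a path decomposition of the moral graph of width 3. The query is

$$q=\Pr\{M_n=1\mid M_0=-1\}-\Pr\{M_n=1\mid M_0=1\}.$$

For arbitrary CPtables on this graph, let $c_i(s,u,j)$ be the mean of $M_i$ when its parents equal $(s,u,j)$, and put

$$a_{ij}=\sum_{u=\pm1}\Pr\{U_i=u\}\,\frac{c_i(1,u,j)-c_i(-1,u,j)}2 .$$

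Given $J=j$, the variables $M_i$ form a Markov chain, and the conditional mean of $M_i$ is an affine function of $M_{i-1}$ with slope $a_{ij}$. Therefore

$$q=-\sum_j\Pr\{J=j\}\prod_{i=1}^na_{ij}.\tag{7}$$

At the true parameters, $a_{ij}=0$ for $i\in j$ and $a_{ij}=\rho$ otherwise. Each product in Equation 7 thus has exactly two vanishing factors.

For $i\in j$, the linear part of $a_{ij}$ has two terms. The first is $\rho x_i$, where $x_i=\mathbb EU_i$. The second is one quarter of a signed sum of the deviations of the four row means $c_i(\pm1,\pm1,j)$. Each of these rows occurs with probability $1/(4B)$, so its mean has variance $4B(1-\rho^2)$ under $\Sigma$. The second term therefore has variance $B(1-\rho^2)$.

In the coordinates of Lemma 1, the linear part of $a_{ij}$ is consequently

$$\rho\,(x_i+\eta\,y_{ij}),\qquad \eta=\sqrt{B(1-\rho^2)}\,/\rho .$$

Here the linear forms $x_i$ and $y_{ij}$ are orthonormal, since they have unit variance and involve disjoint sets of rows. Up to a positive factor, the leading form is

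$$-\sum_{j=\{i,i'\}}(x_i+\eta\,y_{ij})(x_{i'}+\eta\,y_{i'j}).$$

Let $\rho\to1$ with $n$ fixed. Then $\eta\to0$, and this form and its gradient converge pointwise to those of $g_n$. Hence $\Delta_1(z)\to\Pr\{T_{g_n}>z\}$. Letting $n\to\infty$ and using Equation 6 completes the proof. □

### 4.3 Results for Chains

Theorem 1 concerns repeated sampling from fixed true parameters. One might also want the error-bars to have high posterior probability, or to cover uniformly in $\theta$. Neither strengthening is possible.

**Theorem 3** *Consider the chain $X_0\to X_1\to\dots\to X_d$ of $\pm1$ variables, with the treatment effect*

$$q=\Pr\{X_d=1\mid X_0=1\}-\Pr\{X_d=1\mid X_0=-1\}.$$

*(a) If all true entries equal $1/2$, then*

$$\lim_{d\to\infty}\ \limsup_{m\to\infty}\ \mathbb E\Big[\Pr\big\{|q(\Theta)-\hat q|\le 1.4^{\,d}\,\tilde\sigma\ \big|\ \text{sample}\big\}\Big]=0 .$$

*(b) For every fixed $z>0$,*

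$$\lim_{d\to\infty}\ \limsup_{m\to\infty}\ \inf_\theta\ \Pr\nolimits_\theta\{|\hat q-q(\theta)|\le z\tilde\sigma\}=0,$$

*where the infimum is over CPtables with all entries in $[1/4,3/4]$.*

**Proof.** We have $q=\prod_{i=1}^da_i$, where $a_i=\theta_{i,1|1}-\theta_{i,1|-1}$. When all entries equal $1/2$, the $a_i$ are uncorrelated and have unit variance under $\Sigma$. Write $g(x)=\prod_{i=1}^dx_i$, and let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^d$.

(a) By Equation 1 and the triangle inequality, the inner upper limit is at most

$$\Pr\big\{|g(Z+Z')|\le|g(Z)|+1.4^{\,d}\,|\nabla g(Z)|\big\}.\tag{8}$$

Let $\beta=\mathbb E\log|Z_1|$. By the law of large numbers,

$$\tfrac1d\log|g(Z)|\to\beta,\qquad \tfrac1d\log|g(Z+Z')|\to\beta+\log\sqrt2 .$$

With probability at least $1-1/d$, every $|Z_i|$ exceeds $d^{-2}$, and then $|\nabla g(Z)|\le d^3|g(Z)|$. Since $1.4<\sqrt2$, the probability in Equation 8 tends to zero.

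(b) Taylor expansion gives

$$\mathbb E|1+Z_1/c|^{1/2}=1-\frac1{8c^2}+O(c^{-3})\qquad(c\to\infty).$$

Fix $c>0$ for which this expectation is some $\kappa<1$. At sample size $m$, take the true entries $\theta_{i,1|\pm1}=\frac12\pm\frac{c}{2\sqrt m}$, with $X_0$ fair.

Equation 1 remains valid along this sequence, by the central limit theorem for bounded triangular arrays. The estimate of $\sqrt m\,a_i$ thus converges in distribution to $c\,\xi_i$, where $\xi_i=1+Z_i/c$. Hence

$$\frac{\hat q-q(\theta)}{\tilde\sigma}\Rightarrow c\,\frac{g(\xi)-1}{|\nabla g(\xi)|}.$$

Now $\mathbb E|g(\xi)|^{1/2}=\kappa^d$ and $\mathbb E|\nabla g(\xi)|^{1/2}\le d\kappa^{d-1}$. Both tend to zero as $d\to\infty$, so the limiting ratio tends to $-\infty$ in probability. □

### 4.4 Discussion

Table 1 evaluates Theorems 1 and 2. Each range consists of a proved lower bound and a proved upper bound.

**Table 1: Worst-case behaviour of one-sided error-bars**

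| Nominal error $\delta$ | Normal multiplier | Worst-case limiting error with that multiplier | Required multiplier $z^*(\delta)$ |
|---|---|---|---|
| 5% | 1.645 | 22.0% to 24.3% | 7.92 to 7.98 |
| 1% | 2.326 | 16.3% to 17.2% | 39.88 to 39.90 |
| 0.1% | 3.090 | 12.5% to 13.0% | 398.94 to 398.95 |

The usual two-sided 95% error-bars have limiting coverage at least $2/3$ on every instance, and below 82% on some.

Equation 6 explains the heavy tail. The estimation error receives contributions from $n$ directions, but the computed standard deviation is governed by the single direction $W$. When $W$ happens to be near zero, the error-bars become very short while the error stays at its usual size.

Some restriction on queries is needed for Theorem 1. For the coins of Section 4.1, the variance of $\sum_iX_i$ equals $n-\sum_ix_i^2$, which is not a query in our sense. Its standardized error converges to $-|Z|/2$, so no multiplier works for all $n$. This is Example 3.3 of [DRZ13] in belief net form.

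## 5 Related Work

The error-bars studied here are due to Van Allen, Greiner and Hooper [VGH01], and were developed further in [VSGH08]. Hooper et al. [HAGH09] write queries as conditional expectations, and improve the mean and variance approximations by network doubling. Their asymptotic analysis concerns variances of order $1/m$, which is the case $d=1$. Nakamura et al. [NNY26] compute exact variances of marginals in nets of bounded tree width. Our bounds concern the delta-method interval, and say nothing about intervals built from these other variances.

The closest results are on Wald tests of singular hypotheses. Dufour, Renault and Zinde-Walsh [DRZ13] and Drton and Xiao [DX16] identify the limit $T_g^2$. For a form of degree $d$ in $k$ variables, [DRZ13] bound it by $\chi_k^2/d^2$. Sums of squares attain this bound when $d=2$. The usual test is known to be conservative at the singular points of a product of two parameters [Glo93], of a tetrad [DX16], and of any monomial [PM16]. Theorem 2 shows that this conservativeness does not extend to multilinear forms in general. Theorem 1 shows that multilinearity in independent coordinates nevertheless removes the dependence on $k$.

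Bei and Navjeevan [BN26] study inference near degenerate points, and report undercoverage of Wald intervals in mediation analysis. Theorem 3(b) is an extreme case of this phenomenon.

Among general inequalities for Gaussian polynomials, the small-ball estimates of Carbery and Wright [CW01] are free of the dimension, but their exponents deteriorate with the degree. Kane's strong anticoncentration bounds [Kan12] say that a polynomial is rarely much *smaller* than its gradient. Theorem 1 bounds the opposite event, with a constant that does not depend on the degree.

The rotation in Lemma 2 is the device of Maurey and Pisier [Pis86]. Kane [Kan11] counted zeros along that rotation to prove that degree-$d$ threshold sets have Gaussian surface area at most $d/\sqrt{2\pi}$. The step added here is Equation 3, which cancels the factor $d$.

## 6 Conclusion

**Further Extensions:** The two-sided problem is settled only up to a constant factor. The best constant $c$ in $\Delta_2(z)\le c/z$, for $z\ge1$, lies between $1/\sqrt{2\pi}$ and $0.65$. The extra term $K$ in Equation 4 is $O(d^{-1/2})$, so any example that exceeds the lower value by a fixed amount must have bounded order.

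The proof of Lemma 1 uses only an asymptotically normal estimator, a consistent estimate of its positive definite block-diagonal covariance, and a ratio of polynomials that are affine in each block. Theorem 1 therefore applies to any other model with these properties.

**Contributions:** We studied delta-method error-bars for events, utilities and treatment effects, in belief nets with a correct structure, complete data and fixed positive parameters. The normal multiplier, which grows like $\sqrt{2\log(1/\delta)}$, does not guarantee a limiting one-sided error of $\delta$. The multiplier $1/(\sqrt{2\pi}\,\delta)$ does so on every such net, and for $\delta\le1/2$ it cannot be lowered by more than $\delta$. No universal multiplier extends the guarantee to posterior credibility or to uniform coverage.

## References

[BN26] X. Bei and M. Navjeevan. Inference under first-order degeneracy. arXiv:2602.07377, 2026.

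[CW01] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

[DRZ13] J.-M. Dufour, E. Renault, and V. Zinde-Walsh. Wald tests when restrictions are locally singular. arXiv:1312.0569, 2013.

[DX16] M. Drton and H. Xiao. Wald tests of singular hypotheses. *Bernoulli*, 22(1):38–59, 2016.

[Glo93] G. Glonek. On the behaviour of Wald statistics for the disjunction of two regular hypotheses. *Journal of the Royal Statistical Society B*, 55:749–755, 1993.

[HAGH09] P. Hooper, Y. Abbasi-Yadkori, R. Greiner, and B. Hoehn. Improved mean and variance approximations for belief net responses via network doubling. In *UAI*, 2009. arXiv:1205.2642.

[Kan11] D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, 20, 2011. arXiv:0912.2709.

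[Kan12] D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543, 2012.

[NNY26] K. Nakamura, M. Nishino, and N. Yasuda. Variance computation for weighted model counting with knowledge compilation approach. In *AAAI*, 2026. arXiv:2601.03523.

[Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

[PM16] N. Pillai and X.-L. Meng. An unexpected encounter with Cauchy and Lévy. *Annals of Statistics*, 44(5):2089–2097, 2016.

[VGH01] T. Van Allen, R. Greiner, and P. Hooper. Bayesian error-bars for belief net inference. In *UAI*, 2001. arXiv:1301.2313.

[VSGH08] T. Van Allen, A. Singh, R. Greiner, and P. Hooper. Quantifying the uncertainty of a belief net response: Bayesian error-bars for belief net inference. *Artificial Intelligence*, 172:483–513, 2008.
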